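# Cubic lattices and the Cramér–Rao bound for a grid cells model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a module of independent Poisson grid cells in $\mathbb R^d$. The tuning curves are translated lattice theta functions with Gaussian parameter $\alpha$, and the phases are uniformly distributed over a period. We ask which unit density lattice minimizes the Cramér–Rao bound, that is, the trace of the inverse Fisher information matrix. For $2\le d\le 8$ or $d=24$, and $\alpha$ large enough, the unique minimizer is the densest lattice packing. For broad tuning curves it is the cubic lattice: in every dimension $d\geq2$, $\mathbb Z^d$ is the unique minimizer as soon as $2\pi/\alpha\ge\log d+C\log\log(3d)$, where $C$ is an absolute constant. This is sharp up to the $\log\log d$ term, since for large $d$ a body-centred lattice does better whenever $2\pi/\alpha\le\log d-\log\log d-1$. The same two bounds hold for the maximality of $\mathbb Z^d$, among stable lattices, for the trace of the Fisher information.

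## 1. Introduction and setting

### 1.1 Presentation of the problem

Variational problems among lattices of fixed density usually select dense packings, and the simple cubic lattice is usually a saddle point. Grid cells, which fire when an animal visits the sites of a triangular lattice [8], have been explained in this way. Mathis, Stemmler and Herz [12] reduced their accuracy to a packing density when the tuning curves have small support. Bétermin [3] replaced these curves by the translated theta functions
$$\theta_{L+y}(\alpha)=\sum_{v\in L}e^{-\pi\alpha|v+y|^2},\qquad \alpha>0,$$
where $L$ belongs to the set $\mathcal L_d(1)$ of lattices of covolume $1$ in $\mathbb R^d$.

We keep the independent Poisson neurons and the tuning curves of [3]. As in [12], we distribute the phases uniformly over a period, rather than over a fixed ball. The mean firing rate is then the same for all lattices, and the Fisher information matrix per neuron does not depend on the position of the animal. It equals
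$$\mathcal J^\alpha(L)=\int_{\mathbb R^d/L}\frac{\nabla_y\theta_{L+y}(\alpha)\,\nabla_y\theta_{L+y}(\alpha)^T}{\theta_{L+y}(\alpha)}\,dy .$$
The Cramér–Rao lower bound for the mean square error of a locally unbiased decoder is proportional to
$$\mathcal E^\alpha(L):=\operatorname{Tr}\big(\mathcal J^\alpha(L)^{-1}\big).$$

The quantity maximized in [3, 12] is the trace of the Fisher information. One has $\mathcal E^\alpha\ge d^2/\operatorname{Tr}\mathcal J^\alpha$, with equality only for scalar matrices. The distinction matters for overlapping tuning curves, because an elongated lattice can have a large trace and carry almost no information in one direction. This suggests the following question.

**Minimization problem.** Given $\alpha>0$, which lattice minimizes $\mathcal E^\alpha$ in $\mathcal L_d(1)$?

A minimizer always exists (Section 2). Uniqueness is understood up to isometry.

### 1.2 Some related results

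The computations of [12] show that the square lattice can have a larger trace than the triangular one for wide bump functions. Anselmi, Murray and Franceschiello [1] minimize a norm of the inverse Fisher matrix for a few plane waves in $\mathbb R^2$, and find orthonormal pairs and equiangular triples.

The closest work is that of Cho and Jang [4, Thm. C] on the determinant of the Fisher matrix of the heat kernel of a flat two-dimensional torus. They compute its small time expansion and deduce that, among tori with systole bounded below, maximizers converge to the triangular torus. They also observe numerically that the ranking of lattices can change at later times.

Our method comes from the geometry of numbers. A lattice is *stable* if it has covolume $1$ and all its sublattices, of any rank, have covolume at least $1$. Regev and Stephens-Davidowitz [14] proved that a stable lattice satisfies $\theta_L(a)\le3/2$ for $a\ge100(\log d+2)^2$, and $\theta_L(a)\le\theta_{\mathbb Z^d}(a)$ for $a\ge(d+2)/(2\pi)$. A bound of the first type is now known for $a\ge C\log d$, see [10], and the second has an analogue for the Epstein zeta function [6]. Following Shapira and Weiss [15], the proofs in [6, 14] treat the boundary of the set of stable lattices by induction and then study interior maximizers. We use this scheme three times.

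### 1.3 Optimality of the cubic lattice

Let $\mathsf B_d\in\mathcal L_d(1)$ be the body-centred lattice generated by $\mathbb Z^{d-1}\oplus2\mathbb Z$ and $(\frac12,\dots,\frac12,1)$. Our main result is the following.

**Theorem 1.1 (Broad tuning curves).**

1. *There is an absolute constant $C$ such that, for all $d\ge2$, $\mathbb Z^d$ is the unique minimizer of $\mathcal E^\alpha$ in $\mathcal L_d(1)$ whenever*
$$2\pi/\alpha\ \ge\ \log d+C\log\log(3d).\tag{1.1}$$
2. *For every $\eta>0$ there is $d_\eta$ such that, for $d\ge d_\eta$, we have $\mathcal E^\alpha(\mathsf B_d)<\mathcal E^\alpha(\mathbb Z^d)$ whenever*
$$2\pi/\alpha\ \le\ \log d-\log\log d-\eta.\tag{1.2}$$

Thus, as $d\to\infty$, the cubic lattice ceases to be optimal at $\alpha\sim2\pi/\log d$. The proof also gives a result for the trace.

**Theorem 1.2 (The trace among stable lattices).** *Under the assumptions of Theorem 1.1(1), $\mathbb Z^d$ is the unique maximizer of $\operatorname{Tr}\mathcal J^\alpha$ among stable lattices. Under those of Theorem 1.1(2), it is not a maximizer.*

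### 1.4 Optimality of the best lattice packing

**Theorem 1.3 (Narrow tuning curves).** *Assume that the densest lattice packing $L_d\in\mathcal L_d(1)$ is unique and that its automorphism group acts irreducibly on $\mathbb R^d$. Then $L_d$ is the unique minimizer of $\mathcal E^\alpha$ in $\mathcal L_d(1)$ for all sufficiently large $\alpha$.*

The assumptions hold for $2\le d\le8$ and $d=24$ [5, 11]. In particular, the triangular and FCC lattices are exactly optimal for large finite $\alpha$, and the square and simple cubic lattices are exactly optimal for small $\alpha$.

### 1.5 Conclusion and open problems

With uniform phases, the model selects the triangular grid for narrow tuning curves but not for broad ones. Our constants are not explicit, and locating the transitions in dimensions $2$ and $3$ remains open. We do not treat the phases supported on a fixed ball that appear in the conjecture of [3]. In high dimension, we expect (1.2) to give the true second term.

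**Conjecture 1.4.** *For every $\eta>0$ and all large $d$, $\mathbb Z^d$ minimizes $\mathcal E^\alpha$ when $2\pi/\alpha\ge\log d-\log\log d+\eta$.*

**Plan of the paper.** Section 2 rewrites the problem in terms of heat kernels. Section 3 bounds their entropy and moments uniformly in the dimension. Section 4 derives an exact inequality for the trace. Theorems 1.1 and 1.2 are proved in Section 5, and Theorem 1.3 in Section 6.

## 2. Heat kernels and stable lattices

In Sections 2–5, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Hilbert–Schmidt norm.

### 2.1 Reformulation

A lattice $L$ of rank $k$ is viewed in its span. Integrals and $L^r$ norms on its torus refer to the Haar probability measure. Let $\gamma_t$ be the centred Gaussian density of covariance $t\,\mathrm{Id}$, let $P_t=e^{t\Delta/2}$, and set
$$p_t(x)=\det L\sum_{v\in L}\gamma_t(x+v)=\sum_{q\in L^*}e^{-2\pi^2t|q|^2+2i\pi q\cdot x},\qquad\psi_t=\log p_t .$$
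We define
$$J_L(t)=\int p_t\nabla\psi_t\nabla\psi_t^T=-\int p_t\nabla^2\psi_t,\qquad I_L=\operatorname{Tr}J_L .$$
The matrix $J_L$ is positive definite. For $L\in\mathcal L_d(1)$,
$$\mathcal J^\alpha(L)=\alpha^{-d/2}J_L(t),\qquad\text{where }\ 4\pi^2t=2\pi/\alpha .$$

We also use three nonnegative functionals:
$$D_L(t)=\int p_t\psi_t,\qquad m_L(t)=\psi_t(0)=\max\psi_t,\qquad\Phi_{N,L}(t)=\log\int p_t^N\quad(N\in\mathbb R,\ |N|\ge2).$$
They make sense for any covariance matrix $\Sigma$ in place of $t\,\mathrm{Id}$, and are nonincreasing in $\Sigma$ by Jensen's inequality. Replacing $L$ by $e^{-A/2}L$, with $A$ symmetric, amounts to taking $\Sigma=te^A$.

We have $D_L'=-I_L/2$, and $I_L$ is nonincreasing by convexity of the Fisher information. Hence
$$I_L(t)\le 2D_L(t-h)/h\qquad(0<h<t).\tag{2.1}$$
If $Z$ has density $\gamma_t$, differentiation gives
$$\nabla\psi_t(Z)=-t^{-1}\mathbb E[Z\mid Z\bmod L],\qquad\nabla^2\psi_t(Z)=t^{-2}\operatorname{Cov}(Z\mid Z\bmod L)-t^{-1}\mathrm{Id}.\tag{2.2}$$
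Let $L'\subset L$ be a sublattice with span $W$. Since $Z\bmod L$ is a function of $Z\bmod L'$, the conditional Jensen inequality gives
$$J_L(t)|_W\preceq J_{L'}(t).\tag{2.3}$$

In rank one, write $j_a(t)=J_{a\mathbb Z}(t)$. The Fourier series shows that
$$j_a(t)=a^{-2}j_1(t/a^2),\qquad j_1(t)=8\pi^2e^{-4\pi^2t}\,\omega(e^{-2\pi^2t}),\tag{2.4}$$
where $\omega$ is analytic near $0$ and $\omega(0)=1$. By (2.3) and (2.4), $\mathcal E^\alpha(L)\to\infty$ as the shortest vector of $L$ tends to $0$. Mahler's criterion therefore gives a minimizer.

### 2.2 Stable lattices

Let $L'=L\cap W$ be a primitive sublattice, and let $L''=L/L'$ be the projection of $L$ on $W^\perp$. Denote the three heat kernels at time $t$ by $p,p',p''$. In coordinates $(x,y)\in W\oplus W^\perp$,
$$p(x,y)=p''(y)\,r(x,y),\qquad r(x,y)=\frac{\sum p'(x+v')\gamma_t(y+v'')}{\sum\gamma_t(y+v'')},\tag{2.5}$$
where $(v',v'')$ runs over representatives of $L$ modulo $L'$. Thus $r(\cdot,y)$ is an average of translates of $p'$, and Jensen's inequality gives
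$$F_L\le F_{L'}+F_{L''}\qquad\text{for }F\in\{D,m,\Phi_N\}.\tag{2.6}$$

We use the following known facts.

**(F1)** [7], [14, Sect. 2]. The stable lattices of rank $k$ form a compact set, invariant under duality. A lattice on its boundary has a primitive sublattice $0\ne L'\ne L$ such that $L'$ and $L/L'$ are stable. Every lattice has a canonical filtration $0=L_0\subset L_1\subset\dots\subset L_s=L$ whose successive quotients are dilates of stable lattices by strictly increasing factors.

We list these factors as $a_1\le\dots\le a_k$, each repeated according to the rank of its quotient, and call them the *spacings* of $L$. Their product is $\det L$. We call $L$ *fine* if $a_k\le1$. The nonzero vectors of $L^*$ then have length at least $1$.

**(F2)** A stable lattice of rank $k$ has covering radius at most $C\sqrt k$. This is deduced from the slicing conjecture in [14, Sect. 6], and that conjecture was proved by Klartag and Lehec [9].

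**(F3)** [13]. For every lattice, $p_t(x)^2p_t(y)^2\le p_t(0)^2p_t(x+y)p_t(x-y)$. Expanding at $y=0$ gives $\nabla^2\psi_t(x)\succeq-K_t$, where $K_t:=-\nabla^2\psi_t(0)$.

**Lemma 2.1.** *If $L$ is stable and $K_t\preceq\kappa\,\mathrm{Id}$, then $|\psi_t|\le C\kappa k$ and $|\nabla\psi_t|\le C\kappa\sqrt k$. One can always take $\kappa=1/t$.*

*Proof.* By (F2), (F3) and Taylor's formula at the lattice point nearest to $x$, we have $\psi_t(0)-\psi_t(x)\le C\kappa k$. This gives the first bound, since $\psi_t$ vanishes somewhere. Taylor's formula between $x$ and $x+\nabla\psi_t(x)/\kappa$ gives $|\nabla\psi_t(x)|^2\le2\kappa(\psi_t(0)-\psi_t(x))$. The last claim follows from (2.2). ∎

## 3. Entropy and moments of the heat kernel

Fix $n\geq1$; no constant will depend on it. For $F\in\{D,m,\Phi_N\}$, let $F^*(t)$ be the maximum of $F_L(t)/k$ over stable lattices of rank $k\le n$.

Let $G$ be a positive combination of these functionals, possibly at several times. We call *extremal for $G$* a stable lattice that maximizes $G/k$ over all ranks $k\le n$, and has the least rank among maximizers. By (2.6) and (F1), it is either $\mathbb Z$ or an interior point. In the latter case it is a local maximizer of $G$ in $\mathcal L_k(1)$.

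**Proposition 3.1 (Entropy).** *If $L$ is fine of rank $k$ and $t\ge1$, then $D_L(t)\le Cke^{-4\pi^2t}$.*

*Proof.* By (2.6), scaling and monotonicity, it suffices to bound $D^*$. Lemma 2.1 gives $D^*(t)\le C/t$. By (2.1), there is an absolute $s\ge1$ such that $sI_L(s)\le k/4$ for all stable $L$.

Let $t\ge2s+2$, $t_1=t-s$ and $w=24s/t$. Take $L$ extremal for $G=D(t)+wD(t_1)$. We claim that, if $k\ge2$,
$$I_L(t)\le wI_L(t_1).\tag{3.1}$$
Suppose not, and write $I=I_L(t)$ and $J=J_L(t)$.

*Step 1: optimality conditions.* The gradient of $D$ with respect to $\Sigma$ is $-J_L/2$. The first order condition is therefore
$$tJ+wt_1J_L(t_1)=\lambda\,\mathrm{Id},$$
and taking traces gives $\lambda\le2tI/k$. In particular, $\|J\|^2\le2I^2/k$.

Put $\Delta_A=\operatorname{div}(A\nabla)$. The second derivative of $D$ along $\Sigma=t\,\mathrm{Id}+\sigma A$ is
$$\frac14\int\frac{(\Delta_Ap_t)^2}{p_t}+\frac14\int\Delta_Ap_t\,\Delta_A\psi_t=\frac12\int\frac{(\Delta_Ap_t)^2}{p_t}+\frac12\int p_t\,(A\nabla\psi_t)\cdot\nabla^2\psi_t\,(A\nabla\psi_t).$$
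Here we used $\Delta_A\psi_t=\Delta_Ap_t/p_t-\nabla\psi_t\cdot A\nabla\psi_t$ and integrated by parts. Since $\nabla^2\psi_t\succeq-\mathrm{Id}/t$, the second derivative along $\Sigma=te^{\sigma A}$ is at least
$$\frac{t^2}2\int\frac{(\Delta_Ap_t)^2}{p_t}-t\operatorname{Tr}(A^2J).$$
The same holds at time $t_1\ge t/2$. For traceless symmetric $A$, the second order condition thus gives
$$\int\frac{(\Delta_Ap_{t_1})^2}{p_{t_1}}\le\frac{2\lambda}{wt_1^2}\|A\|^2\le\frac{2I}{3sk}\|A\|^2.\tag{3.2}$$

*Step 2: a periodic vector field.* Let $Z$ have density $\gamma_s$, and set
$$b(y)=\int p_{t_1}(x)\nabla\psi_t(x+y)\,dx .$$
Then $\mathbb Eb(Z)=0$ and $\mathbb E\nabla b(Z)=-J$. Moreover $\Delta_Ab_i(y)=\int\Delta_Ap_{t_1}(x)\,\partial_i\psi_t(x+y)\,dx$. By (3.2) and Cauchy–Schwarz, the traceless parts $H_i$ of the matrices $\nabla^2b_i(Z)$ satisfy
$$\sum_i\mathbb E\|H_i\|^2\le\frac{2I^2}{3sk}.$$

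The tensor $\nabla^2b$ is fully symmetric, and the symmetrization of $v\otimes\mathrm{Id}$ has squared norm $\frac{k+2}3|v|^2$. Hence $|\Delta b|^2\le\frac{k+2}3\|\nabla^2b\|^2\le\frac{2k}3\|\nabla^2b\|^2$. Since $\|\nabla^2b\|^2=\sum_i\|H_i\|^2+|\Delta b|^2/k$, we obtain $\mathbb E\|\nabla^2b(Z)\|^2\le2I^2/(sk)$.

The Hermite expansion now gives
$$\mathbb E|b(Z)|^2=\sum_{j\ge0}\frac{s^j}{j!}\|\mathbb E\nabla^jb(Z)\|^2\le s\|J\|^2+\frac{s^2}2\mathbb E\|\nabla^2b(Z)\|^2\le\frac{3sI^2}k .$$
But $b$ is periodic, so $I=-\mathbb E\operatorname{div}b(Z)=\int b\cdot\nabla p_s$. Therefore $I^2\le I_L(s)\,\mathbb E|b(Z)|^2\le\frac34I^2$. This contradiction proves (3.1).

*Step 3: recursion.* By (3.1) and (2.1), $D_L(t)\le D_L(t+1)+wD_L(t_1-1)$. Including the case $L=\mathbb Z$, we get
$$D^*(t)\le G(L)/k\le D_{\mathbb Z}(t)+D^*(t+1)+2wD^*(t-s-1).$$
The number $S=\sup_{t\ge1}e^{4\pi^2t}D^*(t)$ is finite, because $D_L(t)\le\sum_{q\ne0}e^{-4\pi^2t|q|^2}$, all $|q|\ge1$, and the rank is bounded. Beyond an absolute time, the recursion gives $e^{4\pi^2t}D^*(t)\le3+S/2$. Before that time, the left side is at most $C$. Hence $S\le C$. ∎

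To pass from entropy to moments, we reduce to lattices on which Lemma 2.1 is efficient. Put $\delta=e^{-4\pi^2}/2$.

**Lemma 3.2.** *Let $F\in\{m,\Phi_N\}$, $t\ge4$ and $t/2\le u\le t$. There is a stable lattice $L$ of rank $k\le n$ such that*
$$F^*(t)\le F_L(t-1)/k+\delta F^*(t-1),\qquad|\nabla\psi_u|\le\ell:=Cm^*(u-1)\sqrt k .$$

*Proof.* Take $L$ extremal for
$$G=\int_{t-1}^tF(s)\,ds+w\,m(u),\qquad w=\frac{\delta F^*(t-1)}{m^*(u-1)}.$$
The first inequality follows from $F^*(t)\le G(L)/k$ and monotonicity.

The matrix $-\int_{t-1}^ts\,\nabla_\Sigma F_L(s)\,ds+\frac{wu}2K_u$ is scalar, by the first order condition or because $k=1$. Both of its terms are positive semidefinite. Since $m_L$ is convex, $\frac12\operatorname{Tr}K_u=-m_L'(u)\le m_L(u-1)$. The trace of the scalar matrix is therefore at most
$$tF_L(t-1)+wu\,m_L(u-1)\le2tkF^*(t-1).$$
Thus $K_u\preceq8\delta^{-1}m^*(u-1)\,\mathrm{Id}$, and Lemma 2.1 applies. ∎

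**Proposition 3.3 (Moments).** *There is an absolute constant $C_1$ such that, for $L$ fine of rank $k$, $t\ge2$ and $|N|\ge2$,*
$$\log\int p_t^N\le N^2k\,t^{C_1}e^{-4\pi^2t}.$$

*Proof.* Again it suffices to treat stable lattices. We use Gaussian concentration [2, Ch. 5]: if $g$ is $\ell$-Lipschitz and $Z$ has density $\gamma_s$, then $\log\mathbb Ee^{g(Z)}\le\mathbb Eg(Z)+s\ell^2/2$.

Apply Lemma 3.2 to $F=m$ and $u=t-1-s$, where $2\le s\le t/2-1$. The semigroup property gives
$$m_L(t-1)=\log\mathbb Ee^{\psi_u(Z)}\le\int p_s\psi_u+s\ell^2/2.$$
We have $\int\psi_u\le0$ and $|\partial_s\int p_s\psi_u|\le\frac\ell2I_L(s)^{1/2}$, the derivative being taken at fixed $u$. Integrating from $s$ to infinity with (2.1) and Proposition 3.1 gives $\int p_s\psi_u\le C\ell\sqrt k\,e^{-2\pi^2s}$. Consequently,
$$m^*(t)\le\delta m^*(t-1)+Cm^*(t-s-2)\left[e^{-2\pi^2s}+s\,m^*(t-s-2)\right].\tag{3.3}$$

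First take for $s$ a large constant. Since $m^*(t)\le C/t$, (3.3) gives $m^*(t)\le\frac12m^*(t-s-2)$ for large $t$. Hence $m^*(t)\le Ce^{-ct}$.

Next take $s=c't$, with $c'$ so small that the bracket in (3.3) is at most $2e^{-2\pi^2s}$ for large $t$. Then $\varphi(t)=e^{2\pi^2t}m^*(t)$ satisfies
$$\varphi(t)\le\tfrac12\varphi(t-1)+C\varphi\big((1-c')t-2\big).$$
It follows that $m^*(t)\le Ct^Ce^{-2\pi^2t}$ for $t\geq1$.

Finally, apply Lemma 3.2 to $F=\Phi_N$ and $u=t-1$. Concentration for $(N-1)\psi_u$ under $\gamma_u$ gives
$$\Phi_{N,L}(u)\le|N-1|D_L(u)+u(N-1)^2\ell^2/2.$$
Thus $\Phi_N^*(t)\le\delta\Phi_N^*(t-1)+CN^2t^Ce^{-4\pi^2t}$ for $t\ge4$. We conclude by iteration, starting from the bound $\Phi_N^*\le C|N|$ on $[2,4]$ given by Lemma 2.1. ∎

## 4. An exact inequality for the trace

Set
$$\tau=(C_1+3)\log t,\qquad\varepsilon^2=k\,t^{C_1}e^{-4\pi^2(t-\tau)}=k\,t^{C_2}e^{-4\pi^2t},$$
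where $C_2=C_1+4\pi^2(C_1+3)$. Throughout this section we assume
$$t\ge C_3,\qquad k\,t^{C_3}e^{-4\pi^2t}\le1.\tag{H}$$
Here $C_3$ is a sufficiently large absolute constant, on which the other constants do not depend. In particular, $144\le\tau\le t/2$ and $\varepsilon\le t^{-C_2-7}$. Condition (H) is preserved when $k$ decreases or $t$ increases.

For fine lattices of rank at most $k$ and for $s\ge t-\tau$, Proposition 3.3 gives
$$\int p_s^N\le e^{N^2\varepsilon^2}\quad(|N|\ge2),\qquad\|p_s-1\|_2^2\le8\varepsilon^2,\qquad\|p_s-1\|_8\le C\varepsilon.\tag{4.1}$$
For the last bound, take $N=\pm1/\varepsilon$, which yields $\int e^{|\psi_s|/\varepsilon}\le2e$.

Unlike the functionals in (2.6), $I_L$ is not subadditive in general, as $\mathsf B_d$ will show. It is subadditive under (H).

**Proposition 4.1 (Subadditivity).** *Assume (H). Let $L$ have rank $k$, let $0\neq L'\neq L$ be a primitive sublattice, and assume that $L$, $L'$ and $L''=L/L'$ are fine. Then*
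$$I_L(t)\le I_{L'}(t)+I_{L''}(t),$$
*with equality only if $L$ is the orthogonal sum $L'\oplus L''$.*

*Proof.* We use the notation of (2.5), with $\psi=\log p$. Under $\mathbb E$, let $x$ be uniform on $W/L'$ and let $y\in W^\perp$ be independent of $x$, with density $\gamma_t$. Let $\mathbb E_0$ denote conditional expectation given $(x,y)\bmod L$. Then $r=\mathbb E_0p'$ and $\nabla_xr=\mathbb E_0\nabla p'$. Also $\int r\,dx=1$ for each $y$. Expanding the squares gives
$$I_L=I_{L'}+I_{L''}+X-Y,\qquad X=\mathbb E\frac{|\nabla_yr|^2}r,\qquad Y=\mathbb E\big[p'\,|\nabla\log p'-\nabla_x\psi|^2\big].$$
We compare $X$ and $Y$ through the function $f=\sqrt{p'}-\sqrt r$.

*Step 1: pointwise bounds.* Put $g=p_{t-\tau}$ and $\rho=\log(P_\tau(g^2)/p^2)\ge0$. For fixed $z$, the function $h(\xi)=g(z+\sqrt\tau\xi)/p(z)$ is a probability density with respect to $\gamma_1$, of relative entropy at most $\rho(z)$. For a unit vector $u$, the entropy inequality applied to $(u\cdot\xi)^2/4$ gives $\int(u\cdot\xi)^2h\,\gamma_1\le4\rho+2$. Differentiating $p=P_\tau g$, we obtain
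$$|\nabla\psi|^2\le(4\rho+2)/\tau,\qquad\partial_u^2p/p\le(4\rho+1)/\tau.\tag{4.2}$$

Define $\rho''$ in the same way for $L''$, and set
$$V=1+\rho+\rho'',\qquad Q=\mathbb E[f^2V].$$
By Hölder's inequality and (4.1),
$$\|e^{t\rho}\|_4\le\big(\|g\|_{16t}\|1/p\|_{16t}\big)^{2t}\le e^{64t^2\varepsilon^2},$$
and likewise for $\rho''$. Hence $\mathbb Ee^{tV}=\int e^{tV}p''\le e^{2t}$.

*Step 2: the gradient of $f$.* For a unit vector $u\in W^\perp$, (2.5) gives $\partial_ur=-t^{-1}\mathbb E_0[(u\cdot y)(p'-r)]$, as well as
$$\mathbb E_0(u\cdot y)^2=t+t^2\frac{\partial_u^2p''}{p''},\qquad\mathbb E_0[(u\cdot y)^2p']=r\Big(t+t^2\frac{\partial_u^2p}p\Big).$$
Since $p'-r=f(\sqrt{p'}+\sqrt r)$, Cauchy–Schwarz and (4.2) give
$$\frac{(\partial_ur)^2}r\le2\Big(\frac2t+\frac{\partial_u^2p}p+\frac{\partial_u^2p''}{p''}\Big)\mathbb E_0f^2\le\frac{8V}\tau\,\mathbb E_0f^2 .$$
Thus $4\,\mathbb E|\nabla_yf|^2=X\le8Q/\tau$. Moreover,
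$$2\nabla_xf=\sqrt{p'}\,(\nabla\log p'-\nabla_x\psi)+f\,\nabla_x\psi .$$
Using (4.2) again, we get
$$\mathbb E|\nabla f|^2\le Y/2+4Q/\tau.\tag{4.3}$$

*Step 3: a bound for $Q$.* For fixed $y$, $f$ is orthogonal on $W/L'$ to $\sqrt{p'}+\sqrt r$. The latter function has $L^2$ norm at most $2$, and mean at least $\int\sqrt{p'}\ge1/\|p'\|_2\ge1/2$. The mean $\bar f$ of $f$ therefore satisfies $|\bar f|\le4\|f-\bar f\|_2$. The spectral gap of $W/L'$ is at least $4\pi^2$, so
$$\mathbb Ef^2\le\frac{17}{4\pi^2}\mathbb E|\nabla_xf|^2\le\frac12\mathbb E|\nabla f|^2 .$$

Next, $\|p'_{2t}-1\|_\infty=\|p'_t-1\|_2^2\le1/3$. The Gaussian logarithmic Sobolev inequality, the Holley–Stroock perturbation lemma and tensorization [2, Ch. 5] give $\operatorname{Ent}(f^2)\le8t\,\mathbb E|\nabla f|^2$. The entropy inequality then yields
$$Q\le\frac1t\Big(\operatorname{Ent}(f^2)+\mathbb Ef^2\,\log\mathbb Ee^{tV}\Big)\le9\,\mathbb E|\nabla f|^2 .$$

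With (4.3) and $\tau\ge144$, this gives $Q\le6Y$, hence $X\le Y/3$. The inequality follows. Equality forces $Y=Q=0$, so $p(x,y)=p'(x)p''(y)$. Comparing Fourier supports gives $L=L'\oplus L''$. ∎

**Proposition 4.2 (Local maximizers).** *Assume (H) and $k\ge2$. A stable lattice with $I_L(t)\ge kj_1(t)$ is not a local maximizer of $L\mapsto I_L(t)$ in $\mathcal L_k(1)$.*

*Proof.* Suppose that it is one, and put $\beta=4\pi^2t$. Let $A$ be traceless and symmetric, with operator norm at most $1$. Let $p$ be the heat kernel of $L$ with covariance $te^{\sigma A}$. Parseval's identity gives
$$I_{e^{-\sigma A/2}L}(t)=4\pi^2\sum_{q\in L^*}n_qe^{-\beta n_q}+R(\sigma),$$
where
$$n_q=q\cdot e^{\sigma A}q,\qquad R(\sigma)=\int(\nabla p\cdot e^{\sigma A}\nabla p)\,\frac{1-p}p .$$

*Step 1: the remainder.* The operators $\nabla P_1$ and $\Delta_BP_1$, for $-\mathrm{Id}\preceq B\preceq\mathrm{Id}$, have norm at most $C$ on $L^8$. For the first, use $|\nabla P_1g|^2\le P_1(g^2)$. For the second, reduce to $B\succeq0$ and write $P_1=e^{\Delta_B/2}e^{\Delta_{\mathrm{Id}-B}/2}$. Stein's analyticity theorem [16, Ch. III] gives $\|\mathcal Ae^{\mathcal A}\|_{8\to8}\le C$ for the generator $\mathcal A$ of any symmetric Markov semigroup.

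At $\sigma=0$ we have $\dot p=\frac t2\Delta_Ap$ and $\ddot p=\frac{t^2}4\Delta_A^2p+\frac t2\Delta_{A^2}p$. By (4.1) at time $t-3$, the functions $p-1$, $\dot p$, $\ddot p$ and their gradients have $L^8$ norm at most $Ct^2\varepsilon$. Every term of $R(0)$ and $R''(0)$ contains three or four of these factors, multiplied by $p^{-j}$ with $j\le3$. Hölder's inequality gives
$$|R(0)|+|R''(0)|\le Ct^6\varepsilon^3\le Cke^{-\beta}/t .$$

*Step 2: short dual vectors.* Let $S=\{q\in L^*:1\le|q|^2\le21/20\}$. For $|q|^2>21/20$ we have $|q|^4e^{-4\pi^2\tau(|q|^2-1)}\le2e^{-\tau}$. The $L^2$ bound in (4.1) at time $t-\tau$ therefore gives
$$\sum_{q\notin S}|q|^4e^{-\beta|q|^2}\le16\,t^{-3}ke^{-\beta}.$$
Since $I_L(t)\ge kj_1(t)$, Step 1 and (2.4) imply $\sum_{q\in S}e^{-\beta|q|^2}\ge ke^{-\beta}$.

For $q\ne0$, the second derivative of $n_qe^{-\beta n_q}$ at $\sigma=0$ is at least
$$\Big(\tfrac12\beta^2(q\cdot Aq)^2-\beta|q|^4\Big)e^{-\beta|q|^2}.$$
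Local maximality thus gives
$$\sum_{q\in S}(q\cdot Aq)^2e^{-\beta|q|^2}\le\frac Ct\sum_{q\in S}e^{-\beta|q|^2}.$$
So for each such $A$ there is $q\in S$ with $|q\cdot Aq|\le1/20$.

*Step 3: a dense sublattice.* Let $h=\lfloor k/2\rfloor$. We choose independent vectors $q_0,\dots,q_h\in S$ successively. Given $q_0,\dots,q_{i-1}$, let $\Pi$ be the orthogonal projection on their span. Apply Step 2 to $A=\Pi-\frac ik\mathrm{Id}$ to obtain $q_i$. Then
$$|q_i-\Pi q_i|^2=\Big(1-\frac ik\Big)|q_i|^2-q_i\cdot Aq_i\in\Big[\frac9{20},\ \frac{11}{10}-\frac ik\Big].$$
The Gram determinant of these vectors is positive and at most $\exp\big((h+1)(\frac1{10}-\frac h{2k})\big)$. This is less than $1$ because $h\ge k/3$, which contradicts the stability of $L^*$. ∎

**Proposition 4.3 (Trace inequality).** *Assume (H). If $L$ is fine with spacings $a_1,\dots,a_k$, then*
$$I_L(t)\le\sum_{l=1}^kj_{a_l}(t).$$
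*For stable $L$, equality holds only for $\mathbb Z^k$.*

*Proof.* For stable lattices we argue by induction on $k$, the case $k=1$ being trivial. A maximizer of $I_L(t)$ among stable lattices has $I_L(t)\ge I_{\mathbb Z^k}(t)=kj_1(t)$. By Proposition 4.2 it lies on the boundary. By (F1), Proposition 4.1 and the induction hypothesis, it is $\mathbb Z^k$.

For fine $L$, apply Proposition 4.1 along the canonical filtration. Then apply the stable case to each quotient, rescaled by its spacing $a$, at time $t/a^2\ge t$. ∎

## 5. The cubic lattice – Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1(1).* If the constant in (1.1) is large enough, then (H) holds in rank $d$ at time $t-1$. Let $L\in\mathcal L_d(1)$ have spacings $a_l=e^{-u_l/2}$, so that $\sum u_l=0$. Put
$$u_*=\log(1-1/t),\qquad h(u)=1/j_{e^{-u/2}}(t)=e^{-u}/j_1(te^u).$$
By (2.4), $h$ is increasing and strictly convex on $[u_*,\infty)$, and $h'(0)>t\,h(0)$. Its tangent $h(0)+h'(0)u$ is therefore negative for $u<u_*$.

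Let $n$ be the number of indices with $u_l\ge u_*$; these are the first $n$ indices. Comparison with the tangent gives
$$\sum_{l\le n}h(u_l)\ge\sum_{l\le d}\big(h(0)+h'(0)u_l\big)=\frac d{j_1(t)},\tag{5.1}$$
with equality only if all the $u_l$ vanish.

Take an orthonormal basis adapted to the canonical filtration. Let $y_l$ be the diagonal entries of $J_L(t)$ in this basis, and put $x_l=j_{a_l}(t)$. Suppose that a member of the filtration has rank $k\le n$. Its dilate by $e^{u_*/2}$ is fine, and this dilation changes time $t$ into $t-1$. By (2.3) and Proposition 4.3,
$$\sum_{l\le k}y_l\le\sum_{l\le k}x_l .$$
For $l\le n$, the weights $x_l^{-2}$ are nonincreasing and constant on each quotient of the filtration. Abel summation gives $\sum_{l\le n}(x_l-y_l)x_l^{-2}\ge0$. Hence
$$\operatorname{Tr}J_L(t)^{-1}\ge\sum_{l\le n}\frac1{y_l}\ge\sum_{l\le n}\Big(\frac1{x_l}+\frac{x_l-y_l}{x_l^2}\Big)\ge\sum_{l\le n}h(u_l).$$
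With (5.1), this proves that $\mathbb Z^d$ is a minimizer. In the equality case, $L$ is stable and $I_L(t)=dj_1(t)$, so $L$ is isometric to $\mathbb Z^d$ by Proposition 4.3. ∎

*Proof of Theorem 1.1(2).* Let $p$ be the heat kernel of $\mathbb Z^{d-1}\oplus2\mathbb Z$, and let $\tilde p$ be its translate by $(\frac12,\dots,\frac12,1)$. The heat kernel of $\mathsf B_d$ is $(p+\tilde p)/2$. Its Fisher matrix is diagonal, since $\mathsf B_d$ is invariant under coordinate reflections. The $i$-th entry is $j_1$ for $i<d$, or $j_2$ for $i=d$, minus the loss
$$\int\frac{p\tilde p}{2(p+\tilde p)}\big(\partial_i\log p-\partial_i\log\tilde p\big)^2\le B^{d-1}\sup|\partial_i\log p|^2,\tag{5.2}$$
where
$$B=\int_0^1\sqrt{p_t^{\mathbb Z}(x)\,p_t^{\mathbb Z}(x+\tfrac12)}\,dx<1.$$
Put $\Gamma=\max_{a\in\{1,2\}}\sup|\partial\log p_t^{a\mathbb Z}|^2/j_a$. Each entry loses a fraction at most $\Gamma B^{d-1}$. It therefore suffices to prove
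$$d\,\Gamma B^{d-1}<1-j_1/j_2.\tag{5.3}$$
The right side is positive, by the formula for the loss in (5.2) applied to $2\mathbb Z\subset\mathbb Z$.

Suppose first that $t\le t_0$, where $t_0$ is a small absolute constant. The expansion (6.2) below, in rank one, gives $\frac12\le tj_a\le1$ and $1-j_1/j_2\ge e^{-1/(7t)}$. Lemma 2.1 gives $\Gamma\le C/t$. Moreover,
$$B\le\sum_{v\in\mathbb Z}e^{-(v+1/2)^2/(8t)}\le e^{-1/(40t)}.$$
Thus (5.3) holds for large $d$, uniformly in $t\le t_0$.

As $t\to\infty$, the Fourier series gives $\Gamma\to2$, $j_1/j_2\to0$ and $-\log B\sim e^{-4\pi^2t}$. Hence $\Gamma\le C$ and $1-j_1/j_2\ge c$ on $[t_0,\infty)$. Condition (1.2) reads $de^{-4\pi^2t}\ge e^\eta\log d$. For large $d$, it implies $-(d-1)\log B\ge e^{\eta/2}\log d$. This follows from the asymptotic formula for large $t$, and from $B<1$ on compact time intervals. Therefore $dB^{d-1}\to0$ uniformly, and (5.3) holds. ∎

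*Proof of Theorem 1.2.* The first assertion follows from Proposition 4.3. The lattice $\mathsf B_d$ is stable, because its sublattice $\mathbb Z^{d-1}$ and the corresponding quotient $\mathbb Z$ are stable. The second assertion follows from
$$\frac{d^2}{\operatorname{Tr}\mathcal J^\alpha(\mathsf B_d)}\le\mathcal E^\alpha(\mathsf B_d)<\mathcal E^\alpha(\mathbb Z^d)=\frac{d^2}{\operatorname{Tr}\mathcal J^\alpha(\mathbb Z^d)}.\qquad∎$$

## 6. Narrow tuning curves – Proof of Theorem 1.3

Here $t\to0$, and constants may depend on $d$. We write $\lambda_1(L)$ for the minimal length of $L$, and put $\lambda=\lambda_1(L_d)$.

*Step 1: expansion.* By (2.2), $J_L=t^{-1}\mathrm{Id}-t^{-2}M$, where $M=\mathbb E\operatorname{Cov}(Z\mid Z\bmod L)$. Thus
$$\operatorname{Tr}J_L^{-1}-td=\operatorname{Tr}\big[M(\mathrm{Id}-M/t)^{-1}\big]\ge\operatorname{Tr}M.\tag{6.1}$$
Taking two conditionally independent copies of $Z$ gives
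$$M=\frac12\sum_{v\in L}c_v\,vv^T,\qquad c_v=\int_{\mathbb R^d}\frac{g_0g_v}{\sum_{w\in L}g_w}\,dz,\qquad g_w(z)=\gamma_t(z-w).$$
For $v\neq0$ and $z=v/2+\zeta$, the integrand is at most
$$\frac{g_0g_v}{g_0+g_v}=\frac{e^{-|v|^2/(8t)}\gamma_t(\zeta)}{2\cosh(\zeta\cdot v/(2t))}.$$
The integral of this function is bounded by, and asymptotic to, $\sqrt{\pi t/2}\,|v|^{-1}e^{-|v|^2/(8t)}$.

If $|v|^2\le\frac32\lambda_1(L)^2$, the parallelogram law gives $|w-v/2|^2\ge|v|^2/4+\lambda_1(L)^2/4$ for $w\ne0,v$. The other terms of the denominator are then negligible near $v/2$, so $c_v$ has the same asymptotics. Longer vectors contribute exponentially less. Uniformly on compact sets of lattices, we obtain
$$\operatorname{Tr}M\sim\sqrt{\pi t/8}\sum_{v\in L}|v|\,e^{-|v|^2/(8t)}.\tag{6.2}$$
For $d=2$ this is the expansion of [4].

*Step 2: localization of minimizers.* A lattice with $\lambda_1(L)\le\lambda/2$ contains a vector $v$ of length in $[\lambda/4,\lambda/2]$. By (2.3), and (6.2) for $\mathbb Zv$, it has $\operatorname{Tr}M\ge c\sqrt t\,e^{-\lambda^2/(32t)}$. It is therefore worse than $L_d$ for small $t$.

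Minimizers thus stay in a compact set. By (6.1) and (6.2), they satisfy $\lambda_1(L)^2\ge\lambda^2-Ct$. Since $L_d$ is unique, they can be written up to isometry as $e^{tA/2}L_d$, with $A$ traceless and symmetric and $tA\to0$.

By Voronoi's theorem [11], $L_d$ is perfect and eutactic. Its minimal vectors therefore satisfy $\min_v v\cdot Av\le-c\|A\|$. Hence $\lambda_1(L)^2\le\lambda^2-ct\|A\|$, and $A$ stays in a fixed ball.

*Step 3: convexity.* Define
$$\Psi_t(A)=\frac{\operatorname{Tr}J_{e^{tA/2}L_d}(t)^{-1}-td}{\sqrt{\pi t/8}\,\lambda\,e^{-\lambda^2/(8t)}}.$$
By Step 1, $\Psi_t$ converges locally uniformly to
$$\Psi(A)=\sum_{v\in L_d,\ |v|=\lambda}e^{-v\cdot Av/8},$$
whose Hessian is positive definite by perfection.

The convergence holds in $C^2$. Indeed, after a linear change of variables, $g_w$ is proportional to $\exp(-(z-w)\cdot e^{tA}(z-w)/(2t))$, with $w\in L_d$. The first three derivatives of $\log g_w$ in $A$ are $O(|z-w|^2)$. The sixth moment of $|z-w|$ under the weights $g_w/\sum g_{w'}$ is bounded uniformly in $z$ and $t\le1$. The first three derivatives of $c_v$ are therefore bounded by
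$$C\int(1+|z|+|v|)^6\frac{g_0g_v}{g_0+g_v}\,dz\le C(1+|v|)^6\sqrt t\,e^{-v\cdot e^{tA}v/(8t)}.$$
Summing over $v$ and using (6.1) shows that $\Psi_t$ is locally bounded in $C^3$. The Arzelà–Ascoli theorem gives the $C^2$ convergence.

For small $t$, $\Psi_t$ is thus strictly convex on the ball of Step 2. Its gradient at $0$ is a traceless symmetric matrix commuting with the automorphisms of $L_d$, so it vanishes by irreducibility. Hence $A=0$ is the only minimizer. ∎
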